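\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\bf Survivor-complier effects when selection is predictable: minimax rates and the limit of root-$n$ inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kennedy, Harris and Keele showed that their bounds on the survivor-complier effect shrink to a point when covariates predict selection perfectly. We ask how fast a confidence interval can shrink when the prediction rule has to be learned. Suppose that the instrument propensity is known and bounded away from zero and one, that survivor-compliers are not rare, and that $d\ge2$ covariates have a Lipschitz density bounded below. The binary outcome may depend on the covariates arbitrarily. Suppose also that, except with probability $\eps$, a unit is selected without encouragement exactly when its covariates lie below the graph of a $\gamma$-H\"older function. Under the usual instrumental variable assumptions we find the minimax rate, up to constants, for every $d\ge 2$, $\gamma>0$ and $\eps\le1/2$. With perfect prediction, the root-$n$ rate is attainable if and only if $\gamma\ge1/\sqrt3$ for $d=2$, and $\gamma\ge d(d-1)/(d+2)$ for $d\ge3$. The sample-split version of the existing estimator of the upper bound needs $\gamma\ge d-1$. Its requirement can therefore always be weakened, but never by as much as two derivatives. The optimal rate is attained by an interval that stays valid however poorly selection is predicted.
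\end{abstract}

\section{Introduction}

\subsection{Predicting ICU Admission}

A hospital patient can be transferred to intensive care promptly or after a delay only if the intensive care unit (ICU) first agrees to admit them. An instrument for prompt transfer, such as the number of free beds, usually changes who is admitted too. An instrumental variable (IV) analysis of admitted patients is then biased \cite{swanson,ertefaie}.

Kennedy, Harris and Keele \cite{khk} studied the effect among survivor-compliers, the patients whose admission does not depend on the instrument but whose waiting time does. They bounded this effect and gave influence-function estimators of the bounds. They also argued that investigators should collect predictors of admission, because perfect prediction removes the identification problem.

Suppose this advice succeeds, so that admission when beds are scarce is nearly a function of a few severity scores. A statistical difficulty remains. The admission rule is seen only in patients assessed when beds are scarce, and it has to be applied to different patients, assessed when beds are plentiful. Those near the admission boundary cannot be classified reliably, and their outcomes may differ systematically across it. This paper determines the cost of that difficulty.

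\subsection{A Minimax Approach}

We take the admission boundary to be $\gamma$-smooth, allow a fraction $\eps$ of exceptions, and leave the outcome regression unrestricted. The instrument propensity is known, as in an encouragement trial, and the $d=k+1\ge2$ covariates have an unknown Lipschitz density. Under the assumptions of Section 2, the minimax error is of order $\eps+n^{-1/2}+r_n$, where
\begin{equation}\label{rate}
r_n=\begin{cases}
n^{-\frac{\gamma(3\gamma+2k)}{(\gamma+k)(3\gamma+k)}}, & \gamma\le1,\\[6pt]
n^{-\frac{\gamma+k/(k+3)}{\gamma+k}}, & \gamma\ge1 .
\end{cases}
\end{equation}

Several papers since \cite{khk} have developed inference for covariate-adjusted bounds, including the trimming bounds of \cite{zhang,lee}. Levis et al.\ \cite{levis}, Semenova \cite{semenova}, and Semenova, Khandamiryan and Korobka \cite{skk} obtain root-$n$ inference under regularity conditions and conditions on nuisance rates. Ji, Lei and Spector \cite{jls} show that in randomized studies validity need not depend on the quality of the learned rule, a principle we also follow. These works give sufficient conditions for first-order estimators to be accurate. In our model we obtain a necessary and sufficient condition that covers all estimators.

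The closest mathematical work concerns functionals of a set. A region with a $\gamma$-smooth boundary can be learned from noiseless labels with error $n^{-\gamma/(\gamma+k)}$. Its volume, or the integral of a \emph{known} function over it, can be estimated faster than root-$n$ even for small $\gamma$ \cite{kt,gayraud,rs}; see also \cite{rw}, and \cite{cg} for level sets of smooth regressions. In our problem the integrand is unknown and is observed at different points from the labels. The rate \eqref{rate} lies strictly between the rates for the set and for its volume, and to our knowledge it is new.

We borrow several tools. Our estimator combines localization around a pilot boundary \cite{kt,gayraud} with a second-order U-statistic \cite{br,robins}. The lower bound uses the second-moment method \cite{is} and the Fourier slice estimate familiar from Radon and ridgelet transforms \cite{natterer,candes}. A lemma on random hyperplane arrangements lets us apply these tools without losing a logarithm.

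Section 2 sets up the model. Section 3 gives the lower bound and a procedure that matches it. Section 4 compares the result with first-order estimation, and Section 5 discusses limitations. Proofs are in the Appendix.

\section{Notation, Causal Estimand, \& Model}

\subsection{Notation}

The data are independent copies of $O=(X,Z,S,A,Y)$. The covariates are $X=(U,T)\in[0,1]^k\times[0,1]$ with $k\ge1$. The instrument $Z$, selection indicator $S$, treatment $A$ and outcome $Y$ are binary. Treatment and outcome have no meaning when $S=0$, and we code them as zero there. We write $(S^z,A^z,Y^z)$ for the values under $Z=z$, coded in the same way, and $Y(a)$ for the outcome under treatment $a$. Let
\[
\pi_z(x)=\Pb(Z=z\mid X=x),\qquad W_z=\one(Z=z)/\pi_z(X).
\]
Fix $\gamma>0$, $L>0$ and $0<c_0\le1/8$. Constants, including those hidden in $\lesssim$, $\asymp$ and ``large $n$'', depend only on $(k,\gamma,L,c_0)$.

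\subsection{Causal Estimand \& Identification Conditions}

The survivor-complier effect and the size of its subgroup are
\[
\psi=\E\{Y(1)-Y(0)\mid S^0=S^1=1,\ A^1>A^0\},\qquad \alpha=\Pb(S^0=S^1=1,\ A^1>A^0).
\]

\begin{assumption}[Consistency] $(S,A,Y)=(S^Z,A^Z,Y^Z)$.\end{assumption}
\begin{assumption}[Known propensity] $\pi_1$ is a given function with values in $[c_0,1-c_0]$.\end{assumption}
\begin{assumption}[Instrumentation] $\alpha\ge c_0$.\end{assumption}
\begin{assumption}[Unconfoundedness] For each $z$, $Z$ is independent of $(S^z,A^z,Y^z)$ given $X$.\end{assumption}
\begin{assumption}[Exclusion] If $S^0=S^1=1$, then $Y^z=Y(A^z)$ for each $z$.\end{assumption}
\begin{assumption}[Monotonicity] $S^1\ge S^0$, and $A^1\ge A^0$ whenever $S^0=1$.\end{assumption}
\begin{assumption}[Design] $X$ has an $L$-Lipschitz density $f\ge c_0$ on $[0,1]^d$.\end{assumption}

Let $\cP$ be the set of laws satisfying Assumptions 1--7. The first six follow \cite{khk}, except that the propensity is known and uniformly bounded, and exclusion is stated for individuals rather than on average.

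\begin{proposition}\label{p:id}
For $V\in\{A,Y\}$ let $\nu_V=\E(S^0V^1)-\E(V^0)$. On $\cP$ we have $\nu_A=\alpha$ and $\nu_Y=\alpha\psi$. If $S^0=g(X)$ almost surely, then $\nu_V=\E\{g(X)(W_1-W_0)V\}$ and $\psi$ is identified.
\end{proposition}

For later comparison, write $\lambda_z=\E(S\mid X,Z=z)$, $\mu_z=\E(Y\mid X,Z=z)$ and $\vartheta_{za}=\Pb(S=1,A=a\mid X,Z=z)$. In this notation Theorem 1 of \cite{khk} states that
\begin{equation}\label{khk}
\begin{gathered}
\E(\vartheta_{00}-\vartheta_{10})_+\le\nu_A\le\E(\vartheta_{11}-\vartheta_{01}),\\
\E\{(\mu_1+\lambda_0-\lambda_1)_+-\mu_0\}\le\nu_Y\le\E\{(\mu_1\wedge\lambda_0)-\mu_0\}.
\end{gathered}
\end{equation}
Their sensitivity parameter $\psi^*(\boldsymbol\delta)$ divides a fixed convex combination of the bounds on $\nu_Y$ by a fixed convex combination of the bounds on $\nu_A$. Their asymptotic theory requires the three contrasts
\begin{equation}\label{margin}
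\vartheta_{00}-\vartheta_{10},\qquad \mu_1+\lambda_0-\lambda_1,\qquad \mu_1-\lambda_0
\end{equation}
to be nonzero almost surely.

\subsection{Predictable Selection}

Put $\gamma_0=\lceil\gamma\rceil-1$. Let $\cB$ be the set of functions $b:[0,1]^k\to[1/4,3/4]$ whose partial derivatives of orders $1,\dots,\gamma_0$ are bounded by $L$, and whose partial derivatives of order $\gamma_0$ are $(\gamma-\gamma_0)$-H\"older with constant $L$. Let $g_b(u,t)=\one\{t\le b(u)\}$. For $0\le\eps\le1/2$ define
\[
\cP(\gamma,\eps)=\big\{\Pb\in\cP:\ \Pb\{S^0\ne g_b(X)\}\le\eps\ \text{ for some }b\in\cB\big\}.
\]
In the ICU example, a patient assessed when beds are scarce is admitted if one score falls below a cutoff that varies smoothly with the other scores. The case $\eps=0$ is perfect prediction. Unlike the condition $S=g(X)$ in \cite{khk}, it allows the instrument to affect selection.

We use the following scales throughout:
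\begin{equation}\label{scales}
H=n^{-1/(\gamma+k)},\qquad w=H^\gamma,\qquad q=1+\frac{k}{\gamma\wedge1},\qquad \rho=(nw)^{-1/(q+2)}.
\end{equation}
Then $nwH^k=1$ and $r_n=w\rho$. The boundary can be located to within about $w$, and $\rho$ is the further factor that can be gained when estimating $\psi$.

\section{Lower Bound, Estimation, \& Inference}

\subsection{Lower Bound}

\begin{theorem}\label{t:lower}
For large $n$ and every $\eps\in[0,1/2]$,
\[
\inf_{\hat\psi}\ \sup_{\Pb\in\cP(\gamma,\eps)}\E|\hat\psi-\psi|\ \gtrsim\ \eps+n^{-1/2}+r_n,
\]
where $\hat\psi$ ranges over all estimators based on $n$ observations. The same bound holds for the worst-case expected length of any interval with 95\% coverage on $\cP(\gamma,\eps)$.

For $\eps=0$, both statements remain true on the submodel where $X$ is uniform and the contrasts \eqref{margin} are at least $1/4$ in absolute value. On that submodel they also hold with any $\psi^*(\boldsymbol\delta)$ in place of $\psi$.
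\end{theorem}

The second part shows that the term $r_n$ is not caused by partial identification, by confounding, or by mass near the kinks in \eqref{khk}. It persists when all three are absent.

The intuition is that the outcome regression can be correlated with selection inside a sheet of thickness $ws$ around the boundary, where $s$ is small. This moves $\psi$ by about $ws$. The correlation is visible mainly through close pairs of patients, one from each instrument arm. But the sheet lies at an unknown position within a layer of thickness $w$, so most close pairs in that layer are noise. We show that each of the roughly $nw$ patches of the layer contributes a $\chi^2$ divergence of order at most $s^{q+2}$. The sheet therefore cannot be detected reliably when $s$ is a small multiple of $\rho$.

The two regimes in \eqref{rate} come from two ways of hiding the sheet. A rough boundary can oscillate on a fine scale. A smooth boundary cannot, but its slope within each patch is unknown, and this is why $q$ stops decreasing at $\gamma=1$.

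\subsection{Estimation \& Inference}

We use a training sample and an independent estimation sample, each of size $n$. Splitting a single sample in half changes only constants.

From the training sample we compute two pilots. The first is a minimizer $\hat b$ of the number of observations with $Z=0$ and $S\ne g_b(X)$, as $b$ ranges over a smallest $w$-net of $\cB$ in the supremum norm, with centers in $\cB$. Put $\hat g=g_{\hat b}$. The second is a histogram $\hat f$ of $X$ on equal cubes of side $\asymp n^{-1/(d+2)}$, raised to $c_0$ wherever it is smaller.

Next we form cells that follow the estimated boundary. Divide $[0,1]^k$ into cubes $Q$ of side $h$, where $1/h=\lceil H^{-1}\rho^{-1/(\gamma\wedge1)}\rceil$. Cut the column above each $Q$ into layers
\[
\{(u,t):u\in Q,\ ir_n<t-\hat b(u)\le(i+1)r_n\},\qquad i\in\mathbb Z .
\]
Layers truncated by the top or bottom face of the unit cube are merged with the nearest complete layer. Call the resulting cells $B_j$, and put $\hat p_j=\int_{B_j}\hat f$.

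Let $\Pn$ denote the average over the estimation sample. Define the residual $R=W_0\{S-\hat g(X)\}$ and, for any function $G$ of $O$,
\[
\Un(G)=\frac1{n(n-1)}\sum_{i\ne i'}R_i\,G_{i'}\sum_j\frac{\one(X_i\in B_j,\ X_{i'}\in B_j)}{\hat p_j}.
\]
Our estimates are
\[
\hat\nu_V=\Pn\{\hat g(X)W_1V-W_0V\}+\Un(W_1V),\qquad \hat e=\Pn|R|,\qquad \hat\Gamma=\hat e-\Un(R).
\]
Let $\hat\psi$ minimize $|\hat\nu_Y-x\hat\nu_A|$ over $x\in[-1,1]$. For a constant $C_*$, let
\[
\hat I=\{x\in[-1,1]:|\hat\nu_Y-x\hat\nu_A|\le2\hat\Delta\},\qquad
\hat\Delta=\hat\Gamma_++C_*\{n^{-1/2}+\rho(\hat e+w)\}.
\]

\begin{theorem}\label{t:upper}
There is a constant $C_*$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] The interval $\hat I$ contains $\psi$ with probability at least $0.95$ under every $\Pb\in\cP$.
\item[(b)] For every $\eps\in[0,1/2]$ and $\Pb\in\cP(\gamma,\eps)$,
\[
\E|\hat\psi-\psi|+\E\,\mathrm{length}(\hat I)\ \lesssim\ \eps+n^{-1/2}+r_n .
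\]
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] If $r_n=o(n^{-1/2})$, then under any fixed $\Pb\in\cP(\gamma,0)$ with boundary $b$ and $|\psi|<1$,
\[
\hat\psi-\psi=\alpha^{-1}\,\Pn\{g_b(X)(W_1-W_0)(Y-\psi A)\}+o_\Pb(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Part (a) makes no assumption about how well selection is predicted. The estimator $\hat\nu_V$ acts as though $S^0$ and $V^1$ were uncorrelated within cells. The resulting error is at most the average within-cell variance of $S^0$, which is identified and is estimated by $\hat\Gamma$. Poor prediction therefore widens the interval without invalidating it. The procedure does not use $\eps$.

Part (c) gives asymptotic normality. To first order, $\hat\psi$ equals the inverse-weighted Wald estimator of an analyst who is told which patients are always selected.

\section{Comparison with First-Order Estimation}

Theorems \ref{t:lower} and \ref{t:upper} determine exactly when the parametric rate is available.

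\begin{corollary}\label{c:threshold}
The minimax risk over $\cP(\gamma,0)$ is $O(n^{-1/2})$ if and only if $\gamma\ge\gamma_d^*$, where
\[
\gamma_2^*=\frac1{\sqrt3},\qquad \gamma_d^*=\frac{d(d-1)}{d+2}\quad\text{for }d\ge3 .
\]
\end{corollary}

The estimator in \cite{khk} of the upper bound on $\nu_Y$ has the form
\[
\tilde\nu=\Pn\big[\hat J(X)\hat\phi_0(S)+\{1-\hat J(X)\}\hat\phi_1(Y)-\hat\phi_0(Y)\big],
\]
where $\hat J=\one(\hat\mu_1>\hat\lambda_0)$ and $\hat\phi_z(V)=W_zV+(1-W_z)\hat\E(V\mid X,Z=z)$. On $\cP(\gamma,0)$ that upper bound equals $\nu_Y$.

\begin{proposition}\label{p:first}
Suppose that the binary rule $\hat J$ and the bounded regression estimates in $\tilde\nu$ are computed, by any method, from an independent sample of size $n$. Then $\sup_{\cP(\gamma,0)}\E(\tilde\nu-\nu_Y)\gtrsim n^{-\gamma/(\gamma+k)}$ for large $n$. In particular, $\tilde\nu$ can have uniform root-$n$ risk only if $\gamma\ge d-1$.
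\end{proposition}

Table \ref{tab} evaluates these results. For $d\ge3$ the smoothness that can be saved is $2(d-1)/(d+2)$, which is always less than two. With three severity scores, the requirement drops from two derivatives to $6/5$. With many covariates, the saving is a vanishing fraction of the requirement.

\begin{table}[ht]
\centering
\caption{Perfect prediction. An exponent $x$ means an error of order $n^{-x}$.}\label{tab}
\begin{tabular}{lccccc}
Number of covariates $d$ & 2 & 3 & 4 & 5 & 10\\ \hline
Smoothness that $\tilde\nu$ needs for root-$n$ & 1 & 2 & 3 & 4 & 9\\
Exact threshold $\gamma^*_d$ & $1/\sqrt3$ & $6/5$ & 2 & $20/7$ & $15/2$\\ \hline
Exponent of $\tilde\nu$ at $\gamma=1$, at best & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $1/10$\\
Minimax exponent at $\gamma=1$ & $1/2$ & $7/15$ & $3/8$ & $11/35$ & $7/40$
\end{tabular}
\end{table}

\section{Discussion}

Our results quantify the advice to collect predictors of selection. For a given dimension and smoothness, reducing the prediction error $\eps$ improves the minimax rate until $\eps$ reaches $n^{-1/2}+r_n$, and no further. An additional covariate may lower $\eps$, but it raises $r_n$. Even when prediction is perfect and the effect is identified, root-$n$ inference can be impossible.

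Several restrictions should be kept in mind. The lower bound carries over to any larger model, including one with an unknown propensity, but our procedure needs the propensity to be known. It is also tuned using $\gamma$, $L$ and $c_0$, and we have not studied adaptation to them. The search over a net is not computationally practical, although the proof applies to any pilot in $\cB$ with expected prediction error $O(\eps+w)$. Finally, the least favorable outcome regressions change rapidly near the boundary. Smoothness assumptions on them could permit faster rates, and finding those rates is an open problem.

\renewcommand{\refname}{6\quad References}
\stepcounter{section}
\section{Appendix}

We write $|\cdot|$ for the Lebesgue measure of a set, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L^2$ inner product and norm.

\subsection{Proof of Proposition \ref{p:id}}

By our coding $V^0=S^0V^0$, so $\nu_V=\E\{S^0(V^1-V^0)\}$. On $\{S^0=1\}$, Assumptions 5--6 give $S^1=1$, $A^1-A^0=\one(A^1>A^0)$ and $Y^1-Y^0=\{Y(1)-Y(0)\}(A^1-A^0)$. This proves the first claim. The second follows from $\E(W_zV\mid X)=\E(V^z\mid X)$ and $g=\lambda_0$. \qed

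\subsection{Proof of Theorem \ref{t:lower}}

\subsubsection{Reduction to testing}

For $b\in\cB$ and measurable $m:[0,1]^d\to[-1,1]$, define a law $\Pb_{b,m}$ as follows. Let $X$ be uniform, $S^0=g_b(X)$, $S^1=1$ and $A^0=0$. Given $X$, let $Z$, $A^1$, $Y(0)$ and $Y(1)$ be independent Bernoulli variables with means $\pi_1(X)$, $1/2$, $1/2$ and $\{1+m(X)\}/2$. Put $Y^z=S^zY(A^z)$. Then
\[
\alpha=\tfrac12\textstyle\int g_b\in[\tfrac18,\tfrac38],\qquad \nu_Y=\tfrac14\int g_bm,
\]
so $\Pb_{b,m}\in\cP(\gamma,0)$. Also $\lambda_0=\vartheta_{00}=g_b$, $\lambda_1=1$, $\vartheta_{01}=0$, $\vartheta_{10}=\vartheta_{11}=1/2$ and $\mu_1=1/2+m/4$. Hence the contrasts \eqref{margin} are at least $1/4$ in absolute value. In \eqref{khk}, both bounds on $\nu_Y$ equal $\nu_Y$, and the bounds on $\nu_A$ are $\alpha$ and $1/2$. Therefore $\psi$ and every $\psi^*(\boldsymbol\delta)$ vanish when $m=0$, and are at least $\frac12\int g_bm$ when this integral is positive.

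Consider a prior on $(b,m)$ under which $\frac12\int g_bm\ge D>0$. Suppose the mixtures of $\Pb_{b,0}^n$ and of $\Pb_{b,m}^n$ are within $1/2$ in total variation. Thresholding an estimator at $D/2$ gives a test, so its worst-case risk is at least $D/8$. Under the first mixture, a 95\% interval contains both $0$ and a point of $[D,\infty)$ with probability at least $0.9-0.5$. Its worst-case expected length is thus at least $0.4D$.

To bound total variation we use two independent Poisson processes of intensity $2n$ on $[0,1]^d$. Points of the first carry the \emph{label} $g_b(x)$. Points of the second carry independent \emph{marks} in $\{-1,1\}$ with mean $\sigma m(x)$, where $\sigma\in\{0,1\}$. Keep points of the first process with probability $\pi_0(x)$ as the $Z=0$ arm, and points of the second with probability $\pi_1(x)$ as the $Z=1$ arm. The labels supply $S^0$, the marks supply $2Y(1)-1$, and fresh coins supply $A^1$ and $Y(0)$. This generates a Poisson$(2n)$ number of observations from $\Pb_{b,\sigma m}$, and that number is at least $n$ with probability tending to one. So for large $n$ it suffices to make the $\chi^2$ divergence of the $\sigma=1$ Poisson mixture from the $\sigma=0$ Poisson mixture at most $1/4$.

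\subsubsection{The terms $n^{-1/2}$ and $\eps$}

Take $b\equiv1/2$ and $m\equiv(10n)^{-1/2}$. The divergence is $\exp(2nm^2)-1<1/4$, which gives the term $n^{-1/2}$.

For the term $\eps$, modify $\Pb_{1/2,0}$ on $\{T>1/2\}$ by letting $S^0$ be Bernoulli$(\eps)$ there. Keep $Y(1)$ a fair coin, and keep $Z$, $A^1$ and $Y(0)$ independent of $(S^0,Y(1))$ given $X$. Since $\eps\le1/2$, we can couple $S^0$ and $Y(1)$ on this region so that $S^0=1$ forces $Y(1)=1$, or so that it forces $Y(1)=0$. Both laws lie in $\cP(\gamma,\eps)$. They have the same observed distribution, because $S^0$ is seen only when $Z=0$ and $Y(1)$ only when $Z=1$. Their effects are $\pm\eps/\{2(1+\eps)\}$, so the two-point argument gives the term $\eps$.

It remains to obtain $r_n$.

\subsubsection{A geometric lemma}

For $\omega=(\theta_0,\theta,\eta)\in\Omega=[-1,1]\times[-1,1]^k\times[-1,1]$ and $u\in[-1,1]^k$, let
\[
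c_\omega(u)=\theta_0+\theta\cdot u+\eta u_{(1)}^2,
\]
where $u_{(1)}$ is the first coordinate of $u$. Given points $(u_i,t_i)$, $i\le N$, the labels $\one\{t_i\le c_\omega(u_i)\}$ divide $\Omega$ into at most $2^N$ convex pieces. We discard pieces of volume zero and take closures. For a piece $K$, let $K^\flat$ be its projection onto the $(\theta,\eta)$ coordinates, and let $\ell(K)$ be the length of its projection onto the $\eta$ axis. Define
\[
\Lambda=\sum_K\frac{\ell(K)\,|K^\flat|}{|K|}.
\]

\begin{lemma}\label{l:geom}
Let the pairs $(u_i,t_i)$ be independent, with $u_i$ uniform on $[-1,1]^k$ and $|t_i|\le k+4$. Suppose $t_i$ has conditional density at most one given $u_i$. Then $\E\Lambda\lesssim4^N$.
\end{lemma}

\begin{proof}
Represent the constraints $\theta_0\le1$ and $\theta_0\ge-1$ by two artificial points $(0,1)$ and $(0,-1)$. Fix a label pattern, with piece $K$. Let $I_+$ index the constraints $c_\omega(u_i)\le t_i$ and $I_-$ the reverse constraints. Each set contains one artificial point. Put
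\[
F(\theta,\eta)=\min_{i\in I_+}(t_i-\theta\cdot u_i-\eta u_{i(1)}^2)-\max_{i\in I_-}(t_i-\theta\cdot u_i-\eta u_{i(1)}^2).
\]
This function is concave, and on $K^\flat$ it is the length of the chord of $K$ in the $\theta_0$ direction. Let $F^*>0$ be its maximum on $K^\flat$. Comparison with a cone gives $|K|\ge F^*|K^\flat|/(k+2)$. It is therefore enough to bound $\ell(K)/F^*$.

\emph{Step 1: duality.} Let $\bar F(\eta)=\max_{\theta\in[-1,1]^k}F(\theta,\eta)$. By the minimax theorem,
\[
\bar F(\eta)=\min_y(\mathsf a_y-\eta\,\mathsf b_y),\qquad
\mathsf a_y=\sum_iy_it_i+\Big\|\sum_iy_iu_i\Big\|_{\ell^1},\qquad \mathsf b_y=\sum_iy_iu_{i(1)}^2 .
\]
Here $y$ is nonnegative on $I_+$ with sum $1$, and nonpositive on $I_-$ with sum $-1$. Fixing the signs of the $k$ coordinates of $\sum y_iu_i$ splits this set into polytopes on which the objective is linear. So we may restrict $y$ to their vertices.

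Each vertex solves a nonsingular square system. The system consists of the two sum constraints, some equations $y_i=0$, and at most $k$ equations setting a coordinate of $\sum y_iu_i$ to zero. There are at most $2^{N+k+2}$ such systems. None involves the $t_i$, and each leaves at most $k+2$ of the $y_i$ free to be nonzero.

\emph{Step 2: a flat piece needs two small coefficients.} The projection of $K$ onto the $\eta$ axis is an interval of length $\ell=\ell(K)\le2$. On it $0\le\bar F\le F^*$, and $\bar F(\eta^*)=F^*$ at some point $\eta^*$. One endpoint is at distance at least $\ell/2$ from $\eta^*$. Take a vertex $y$ whose line agrees with $\bar F$ just to that side of $\eta^*$. This line equals $F^*$ at $\eta^*$ and does not increase toward the endpoint. It is nonnegative at the endpoint because it dominates $\bar F$. Hence $|\mathsf b_y|\le2F^*/\ell$ and $|\mathsf a_y|\le F^*+|\mathsf b_y|\le4F^*/\ell$. It follows that
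\begin{equation}\label{aspect}
\frac{\ell(K)}{F^*}\le\sum_{\text{vertices }y}\frac{6}{|\mathsf a_y|+|\mathsf b_y|}.
\end{equation}

\emph{Step 3: integration.} Fix one system whose determinant is not identically zero in the $u_i$. Condition on the $u_i$, and suppose its solution $y$ is feasible. If the total weight $\sum|y_i|$ on the $N$ real points is at most $1/(k+5)$, then $\mathsf a_y\ge1$. Otherwise some real point has $|y_i|\ge1/\{(k+5)(k+2)\}$. In that case $\mathsf a_y$ has a bounded conditional density, so
\[
\E\big\{(|\mathsf a_y|+|\mathsf b_y|)^{-1}\mid u_1,\dots,u_N\big\}\lesssim1+\log(1+1/|\mathsf b_y|).
\]
By Cramer's rule $y_i=P_i/P$, where $P$ and the $P_i$ are polynomials in the coordinates of at most $k+2$ points. They have degree at most one in each variable, and $P_i$ does not involve $u_i$. In the polynomial $P\mathsf b_y=\sum_iP_iu_{i(1)}^2$, the coefficient of $u_{i(1)}^2$ is therefore $P_i$. So $P\mathsf b_y$ is a nonzero polynomial unless $P_i\equiv0$ for every real point, and then only the first case occurs.

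Now $P$ is bounded, and the logarithm of the absolute value of a nonzero polynomial is locally integrable. Hence each term of \eqref{aspect} has finite expectation. Up to renaming variables, the polynomials come from a finite list that depends only on $k$, so the bound is uniform. Summing over the $2^N$ patterns and the systems proves the lemma.
\end{proof}

\subsubsection{One patch of the boundary}

Let $\cD=[-1,1]^k\times[-k-3,k+3]$, let $s>0$ be small, and draw $\omega$ uniformly from $\Omega$. We define a random boundary $\tilde b$ and a random function $\tilde m:\cD\to[-1,1]$.

\emph{Smooth case, $\gamma>1$.} Let
\[
\varphi_0=2^{-k-1}\sum_{i=0}^k(-1)^i\binom ki\one_{(i-1,i]},\qquad \varphi=\varphi_0-\varphi_0(\cdot-1).
\]
Put $\tilde b=c_\omega$ and $\tilde m(u,t)=\tilde m_\omega(u,t)=\varphi[\{t-c_\omega(u)\}/s]$. Then $\int_{t\le\tilde b(u)}\tilde m\,dt=2^{-k-1}s$ for every $u$.

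\emph{Rough case, $\gamma\le1$.} Divide $[-1,1]^k$ into $\lfloor s^{-1/\gamma}\rfloor^k$ equal cubes. Fix a smooth function that has compact support in an open cube, is bounded by one in absolute value, and takes both signs. Let $\kappa_l$ be its copy rescaled horizontally to the $l$th cube. With independent fair signs $\xi_l$, put $\zeta=\sum_l\xi_l\kappa_l$ and
\[
\tilde b=c_\omega+s\zeta,\qquad \tilde m=\sum_l\xi_lm_{l,\omega},\qquad
m_{l,\omega}=\one(t\le c_\omega+s\kappa_l)-\one(t\le c_\omega-s\kappa_l).
\]
Then $\int_{t\le\tilde b(u)}\tilde m\,dt=2s\zeta(u)_+$ and $\|m_{l,\omega}\|^2\lesssim s^{1+k/\gamma}=s^q$. Also
\[
s|\zeta(u)-\zeta(u')|\lesssim s\min(1,s^{-1/\gamma}|u-u'|)\le|u-u'|^\gamma .
\]

In both cases $|\tilde b|\le k+3$, and $\tilde b$ has bounded $\gamma$-H\"older norm. For every realization and all small $s$,
\begin{equation}\label{signal}
\int_{t\le\tilde b(u)}\tilde m\,dt\ge0\ \text{ for all }u,\qquad
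\int_{[-1/2,1/2]^k}\int_{t\le\tilde b(u)}\tilde m\,dt\,du\gtrsim s .
\end{equation}

Now observe two independent unit-intensity Poisson processes on $\cD$. The first has labels $\one\{t\le\tilde b(u)\}$, and the second has marks with mean $\sigma\tilde m$. Let $\mathbb Q_\sigma$ be their joint law after averaging over $(\tilde b,\tilde m)$.

\begin{lemma}\label{l:patch}
For all small $s$, $\chi^2(\mathbb Q_1\,\|\,\mathbb Q_0)\lesssim s^{q+2}$.
\end{lemma}

\begin{proof}
Let $\cL$ be the labelled process and $N$ its number of points. The law of $\cL$ does not depend on $\sigma$, and $N$ has all exponential moments. The likelihood ratio is the posterior mean, given $\cL$, of $\prod_i\{1+M_i\tilde m(x_i)\}$, where $(x_i,M_i)$ are the marked points. Let $\tilde m$ and $\tilde m'$ be independent posterior draws. Averaging over the marks and using the Poisson generating functional gives $1+\chi^2=\E\exp\langle\tilde m,\tilde m'\rangle$. The inner product is bounded, so
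\begin{equation}\label{two}
\chi^2\le\E\langle\tilde m,\tilde m'\rangle+C\,\E\langle\tilde m,\tilde m'\rangle^2,
\qquad \E\langle\tilde m,\tilde m'\rangle=\E\|\E(\tilde m\mid\cL)\|^2 .
\end{equation}

\emph{Smooth case.} Here $q+2=k+3$. Fix $\eta$. For bounded, compactly supported $G$ on $\R^{k+1}$, define a function on $[-1,1]^k\times\R$ by
\[
\mathcal T_0G(u,t)=\int G(\theta_0,\theta)\,\varphi_0[\{t-c_\omega(u)\}/s]\,d\theta_0\,d\theta .
\]
Define $\mathcal T$ in the same way with $\varphi$ in place of $\varphi_0$. Let $\mathcal F$ denote the Fourier transform. The transform of $\mathcal T_0G$ in $t$, at frequency $y$, has modulus $s\,|\mathcal F\varphi_0(sy)|\,|\mathcal FG(y,yu)|$. Since $\varphi_0$ is a $k$th difference, $|\mathcal F\varphi_0(y)|^2\lesssim\min(1,|y|^{2k})\le|y|^k$. Plancherel's theorem and the substitution $y'=yu$ give
\begin{equation}\label{radon}
\|\mathcal T_0G\|^2\lesssim\iint s^2|sy|^k\,|\mathcal FG(y,y')|^2\,|y|^{-k}\,dy'\,dy\lesssim s^{k+2}\|G\|^2 .
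\end{equation}
Moreover $\mathcal TG=\mathcal T_0(G-G_s)$, where $G_s(\theta_0,\theta)=G(\theta_0-s,\theta)$. So \eqref{radon} holds for $\mathcal T$ too.

Given $\cL$, the parameter $\omega$ is uniform on one piece $K$. Let $K_\eta$ and $K^\flat_\eta$ be the sections of $K$ and $K^\flat$ at $\eta$. For $G=\one_{K_\eta}$, convexity gives $\|G-G_s\|^2\le2s|K_\eta^\flat|$. By \eqref{radon} and the Minkowski and Cauchy--Schwarz inequalities,
\[
\Big\|\int_K\tilde m_\omega\,d\omega\Big\|^2\lesssim s^{k+3}\Big(\int|K_\eta^\flat|^{1/2}d\eta\Big)^2\le s^{k+3}\,\ell(K)\,|K^\flat| .
\]
Given the positions of the labelled points, the piece $K$ has probability $|K|/|\Omega|$. The first term of \eqref{two} is thus $\lesssim s^{k+3}\,\E\Lambda$, which is $\lesssim s^{k+3}$ by Lemma \ref{l:geom}.

For the second term, fix $\omega$ and $\eta'$. The function $(\theta_0',\theta')\mapsto\langle\tilde m_\omega,\tilde m_{\omega'}\rangle$ is the adjoint of $\mathcal T$, taken at $\eta'$, applied to $\tilde m_\omega$. Its squared norm is $\lesssim s^{k+2}\|\tilde m_\omega\|^2\lesssim s^{k+3}$. Hence
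\[
\E\langle\tilde m,\tilde m'\rangle^2=\E\sum_K\frac1{|\Omega||K|}\int_K\int_K\langle\tilde m_\omega,\tilde m_{\omega'}\rangle^2\,d\omega'\,d\omega\lesssim s^{k+3}\,\E2^N\lesssim s^{k+3}.
\]

\emph{Rough case.} For each labelled point let $E_i=\{\omega:|t_i-c_\omega(u_i)|\le s\}$. If no labelled point above the $l$th cube has $\omega\in E_i$, the labels do not depend on $\xi_l$, and $\E(\xi_l\mid\cL,\omega)=0$. Therefore
\[
\|\E(\tilde m\mid\cL)\|\lesssim s^{q/2}\sum_{i\le N}\Pb(E_i\mid\cL).
\]
By the Cauchy--Schwarz and Jensen inequalities, the first term of \eqref{two} is at most a constant times $s^q\,\E\{N\sum_i\Pb(E_i\mid\cL,\xi)^2\}$.

Given $(\cL,\xi)$, the parameter $\omega$ is uniform on a piece $K$ defined by the shifted points $(u_i,t_i-s\zeta(u_i))$. Given $(N,\xi)$, these points satisfy the conditions of Lemma \ref{l:geom}. We have $|K\cap E_i|\le2s|K^\flat|$ and $|K^\flat|\le2^k\ell(K)$. So the mean of $\Pb(E_i\mid\cL,\xi)^2$, given $\xi$ and the positions, is
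\[
\sum_K\frac{|K\cap E_i|^2}{|\Omega||K|}\lesssim s^2\Lambda .
\]
The first term of \eqref{two} is thus $\lesssim s^{q+2}\,\E(N^24^N)\lesssim s^{q+2}$.

For the second term write $\langle\tilde m,\tilde m'\rangle=\sum_l\xi_l\xi_l'o_l$, where $o_l=\langle m_{l,\omega},m_{l,\omega'}\rangle$ satisfies $0\le o_l\lesssim s^q$. At most $N$ cubes have a labelled point above them. Given $(\cL,\omega,\omega')$, the signs of all other cubes are fair, mutually independent, and independent of the remaining signs. Hence
\begin{align*}
\E\{\langle\tilde m,\tilde m'\rangle^2\mid\cL,\omega,\omega'\}&\le(N+1)\sum_lo_l^2\lesssim(N+1)s^q\sum_lo_l\\
&\lesssim(N+1)s^{q+1}\int\one\{|c_\omega(u)-c_{\omega'}(u)|\le2s\}\,du .
\end{align*}
Fix $u$ and the positions. For any number $x$, the prior probability that $|c_{\omega'}(u)-x|\le2s$ is at most $2s$. Given a label pattern of probability $p>0$, its posterior probability is at most $2s/p$. Each pattern therefore contributes at most $2s$ to the mean of the last indicator. There are at most $2^N$ patterns, so the second term is $\lesssim s^{q+2}\,\E\{(N+1)2^N\}\lesssim s^{q+2}$.
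\end{proof}

\subsubsection{Assembling the patches}

Place $M=\lfloor1/H\rfloor^k$ cubes of side $H$ in $[0,1]^k$, with disjoint interiors and centers $z_j$. Then $M\le nw$ and $M\asymp nw$. Fix a smooth function $\varpi:\R^k\to[0,1]$ with compact support in $(-1,1)^k$ that equals one on $[-1/2,1/2]^k$. Draw independent copies $(\tilde b_j,\tilde m_j)$ of the pair above. For a constant $c\le1$, define
\[
\Phi_j(u,t)=\big(z_j+Hu/2,\ 1/2+cw\,\varpi(u)\,t\big),\qquad (u,t)\in\cD,\ \varpi(u)>0 .
\]
Set $b(z_j+Hu/2)=1/2+cw\,\varpi(u)\tilde b_j(u)$ and $m\circ\Phi_j=\tilde m_j$. Elsewhere set $b=1/2$ and $m=0$. Since $w=H^\gamma$, a small enough $c$ ensures that $b\in\cB$ and that the images of the $\Phi_j$ lie in the unit cube.

The Jacobian of $\Phi_j$ is $c\,\varpi(u)/(2^kn)$. By \eqref{signal}, every realization has
\[
\int g_bm\gtrsim Ms/n\asymp ws .
\]
The Poisson processes of intensity $2n$ pull back under $\Phi_j$ to processes of intensity at most one, so they can be obtained by thinning those of Lemma \ref{l:patch}. Outside the images, the data do not depend on $(b,m,\sigma)$. The patches are independent, so the total divergence is at most
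\[
(1+Cs^{q+2})^M-1\le\exp\{C(s/\rho)^{q+2}\}-1 .
\]
This is at most $1/4$ when $s$ is a small constant multiple of $\rho$. The reduction to testing then applies with $D\asymp w\rho=r_n$. The largest of the three lower bounds is at least a third of their sum, which completes the proof. \qed

\subsection{Proof of Theorem \ref{t:upper}}

Let $\E_*$, $\Pb_*$ and $\var_*$ be conditional on the training sample. Define
\[
p_j=\Pb_*(X\in B_j),\qquad \bar\lambda_j=\E_*(S^0\mid X\in B_j),
\]
\[
e=\Pb_*\{S^0\ne\hat g(X)\},\qquad \Gamma=\sum_jp_j\bar\lambda_j(1-\bar\lambda_j).
\]
Functions in $\cB$ are equicontinuous, so for large $n$ the merged cells lie in $\{t<1/8\}\cup\{t>7/8\}$. Thus $\hat g$ takes a constant value $\hat g_j$ on each $B_j$. With $e_j=|\bar\lambda_j-\hat g_j|$ we have
\begin{equation}\label{gamma}
e=\sum_jp_je_j,\qquad \Gamma=e-\sum_jp_je_j^2 .
\end{equation}
Every cell has volume at least $h^kr_n\asymp\rho^q/n$. By \eqref{scales},
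\begin{equation}\label{size}
\frac1n+\frac1{n^2\min_jp_j}\lesssim\frac1{n\rho^q}=w\rho^2 .
\end{equation}

By Assumption 7, Bernstein's inequality and a union bound, $\sup|\hat f-f|\lesssim n^{-1/(d+2)}\sqrt{\log n}$ with probability at least $1-1/n$. This bound is $o(\rho)$, because $\rho=n^{-k/\{(\gamma+k)(q+2)\}}$ and $q\ge d$. So for large $n$ the event
\[
\mathcal E=\{\max_j|p_j/\hat p_j-1|\le\rho\}
\]
has probability at least $1-1/n$.

\subsubsection{The estimation sample}

\begin{lemma}\label{l:second}
Let $\Pb\in\cP$ and $\bar\nu_V=\sum_jp_j\bar\lambda_j\E_*(V^1\mid X\in B_j)-\E(V^0)$. Then $|\bar\nu_V-\nu_V|\le\Gamma$. On $\mathcal E$,
\[
\E_*(\hat e-e)^2+\E_*(\hat\Gamma-\Gamma)^2\lesssim\rho^2(e+w)^2,\qquad
\E_*(\hat\nu_V-\bar\nu_V)^2\lesssim n^{-1}+\rho^2(e+w)^2 .
\]
\end{lemma}

\begin{proof}
The difference $\nu_V-\bar\nu_V$ is the average within-cell covariance of $S^0$ and $V^1$. In $B_j$ this covariance equals $\bar\lambda_j(1-\bar\lambda_j)$ times a difference of two conditional means of $V^1$. This proves the first claim.

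Let $G$ be $W_1A$, $W_1Y$ or $R$, and put $\bar G_j=\E_*(G\mid X\in B_j)$. Then $|\bar G_j|\le1$ and $|G|\le1/c_0$. Also $\E_*(R\mid X\in B_j)=\bar\lambda_j-\hat g_j$ and $\E_*(R^2\mid X\in B_j)\le e_j/c_0$. The mean of $\Un(G)$ is $\sum_j(p_j^2/\hat p_j)(\bar\lambda_j-\hat g_j)\bar G_j$. So on $\mathcal E$,
\begin{equation}\label{bias}
\Big|\E_*\Un(G)-\sum_jp_j(\bar\lambda_j-\hat g_j)\bar G_j\Big|\le\rho e .
\end{equation}
On $B_j$, the two one-variable projections of the kernel of $\Un(G)$ are $R(p_j/\hat p_j)\bar G_j$ and $G(p_j/\hat p_j)(\bar\lambda_j-\hat g_j)$. Each has second moment $\lesssim e$. The kernel itself has second moment $\lesssim\sum_j(p_j/\hat p_j)^2e_j\lesssim e/\min_jp_j$. Hoeffding's variance formula and \eqref{size} give
\begin{equation}\label{var}
\var_*\Un(G)\lesssim\frac en+\frac e{n^2\min_jp_j}\lesssim ew\rho^2 .
\end{equation}
The estimate $\hat e$ is unbiased for $e$, with variance $\lesssim e/n\lesssim ew\rho^2$. The sample average in $\hat\nu_V$ has mean $\sum_jp_j\hat g_j\E_*(V^1\mid X\in B_j)-\E(V^0)$ and variance $\lesssim1/n$. Combining these facts with \eqref{gamma}, \eqref{bias} and \eqref{var} proves the lemma.
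\end{proof}

\subsubsection{The training sample}

\begin{lemma}\label{l:first}
If $\Pb\in\cP(\gamma,\eps)$, then $\E e\lesssim\eps+w$ and $\E\Gamma\lesssim\eps+r_n$.
\end{lemma}

\begin{proof}
The net $\mathcal N$ satisfies $\log\#\mathcal N\lesssim w^{-k/\gamma}=nw$, by the entropy bound for H\"older balls \cite[Theorem 2.7.1]{vw}. Let $\mathcal R(b')=\Pb\{Z=0,S\ne g_{b'}(X)\}$, and let $\mathcal R_n(b')$ be its training-sample version. The binomial generating function gives $\E\exp[n\{\mathcal R(b')/2-\mathcal R_n(b')\}]\le1$. By Jensen's inequality,
\[
\E\max_{b'\in\mathcal N}\{\mathcal R(b')/2-\mathcal R_n(b')\}\le n^{-1}\log\#\mathcal N\lesssim w .
\]
Since $\hat b$ minimizes $\mathcal R_n$ and $f$ is bounded, $\E\mathcal R(\hat b)\lesssim\min_{\mathcal N}\mathcal R+w\lesssim\eps+w$. Finally $e\le\mathcal R(\hat b)/c_0$, which proves the first claim.

Let $b$ be a boundary as in the definition of $\cP(\gamma,\eps)$, and put $D=b-\hat b$. Then $\int|D|\le(e+\eps)/c_0$. For each cube $Q$, let $D_Q$ be the value of $D$ at its center, rounded to the nearest multiple of $r_n$. The rule that equals $\one\{t-\hat b(u)\le D_Q\}$ above $Q$ is constant on every cell. This includes the merged cells, since $\hat b+D_Q$ is within $o(1)$ of $b$ on $Q$. Now $\Gamma$ is the least mean squared error for predicting $S^0$ by a function constant on cells. Hence
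\[
\Gamma\lesssim\eps+r_n+\sum_Q|Q|\operatorname{osc}_Q(D),
\]
where $\operatorname{osc}_Q$ is the supremum minus the infimum over $Q$.

If $\gamma\le1$, then $\operatorname{osc}_Q(D)\lesssim h^\gamma\le r_n$, and we are done.

If $\gamma>1$, choose a cube $Q'$ of side $H$ with $Q\subset Q'\subset[0,1]^k$. On $Q'$, a Taylor polynomial $P$ of $D$ of degree $\gamma_0$ satisfies $|D-P|\lesssim w$ and $|\nabla D-\nabla P|\lesssim w/H$. Equivalence of norms on polynomials of bounded degree gives $H\sup_{Q'}|\nabla P|\lesssim H^{-k}\int_{Q'}|P|$. Since $h/H\le\rho$,
\[
\operatorname{osc}_Q(D)\lesssim\rho\Big(w+H^{-k}\int_{Q'}|D|\Big).
\]
Each point lies in $Q'$ for $O\{(H/h)^k\}$ cubes $Q$. So $\sum_Q|Q|\operatorname{osc}_Q(D)\lesssim\rho(w+e+\eps)$. Taking expectations finishes the proof.
\end{proof}

\subsubsection{Coverage, risk, and asymptotic linearity}

For (a), apply Chebyshev's inequality to Lemma \ref{l:second} on $\mathcal E$. There is a constant $C$ such that, with conditional probability at least $0.99$, the three errors $|\hat\Gamma-\Gamma|$, $|\hat\nu_A-\bar\nu_A|$ and $|\hat\nu_Y-\bar\nu_Y|$ are all at most $C\{n^{-1/2}+\rho(e+w)\}$. Also $e+w\le2(\hat e+w)$ except with probability $O(\rho^2)$. Take $C_*=4C$. On these events $|\hat\nu_V-\nu_V|\le\hat\Delta$ for both choices of $V$. Since $\nu_Y=\psi\nu_A$ and $|\psi|\le1$, this implies $\psi\in\hat I$. The total failure probability is at most $0.01+O(\rho^2)+1/n$, which is below $0.05$ for large $n$.

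For (b), let $\Xi=|\hat\nu_A-\nu_A|+|\hat\nu_Y-\nu_Y|$. For any $x\in[-1,1]$,
\[
\alpha|x-\psi|=|\nu_Y-x\nu_A|\le|\hat\nu_Y-x\hat\nu_A|+\Xi .
\]
Thus $|\hat\psi-\psi|\le2\Xi/c_0$ and $\mathrm{length}(\hat I)\le2(2\hat\Delta+\Xi)/c_0$. Lemmas \ref{l:second} and \ref{l:first} give
\[
\E\{(\Xi+\hat\Delta)\one_{\mathcal E}\}\lesssim\E\Gamma+n^{-1/2}+\rho\,\E(e+w)\lesssim\eps+n^{-1/2}+r_n .
\]
Off $\mathcal E$, the error and the length are at most 2, which contributes $O(1/n)$.

For (c), $S^0=g_b(X)$ implies $W_0V=g_b(X)W_0V$. Hence
\[
\hat\nu_V-\Pn\{g_b(W_1-W_0)V\}=\Pn\{(\hat g-g_b)W_1V\}+\Un(W_1V).
\]
On $\mathcal E$, the conditional mean of this difference is $\E_*\hat\nu_V-\nu_V$, which is at most $\Gamma+\rho e$ in absolute value. Its conditional variance is $\lesssim ew\rho^2$, by \eqref{size} and \eqref{var}. By Lemma \ref{l:first} the difference is $O_\Pb(r_n)=o_\Pb(n^{-1/2})$. As $|\psi|<1$, we have $\hat\psi=\hat\nu_Y/\hat\nu_A$ with probability tending to one. The delta method gives the expansion. \qed

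\subsection{Proof of Corollary \ref{c:threshold}}

By Theorems \ref{t:lower} and \ref{t:upper}, the minimax risk is $\asymp n^{-1/2}+r_n$. For $\gamma\le1$, the exponent in \eqref{rate} is at least $1/2$ exactly when $3\gamma^2\ge k^2$. For $\gamma\ge1$, it is at least $1/2$ exactly when $\gamma\ge k(k+1)/(k+3)$. If $k=1$, the second condition holds for all $\gamma\ge1$, so the threshold is $1/\sqrt3$. If $k\ge2$, the first condition fails for all $\gamma\le1$, and $k(k+1)/(k+3)>1$. \qed

\subsection{Proof of Proposition \ref{p:first}}

Under $\Pb_{b,0}$ we have $\mu_1=1/2$ and $\lambda_0=g_b$. Since the propensity is known,
\[
\E_*\tilde\nu-\nu_Y=\int\{\hat Jg_b+(1-\hat J)/2-g_b/2\}=\tfrac12\big|\{x:1-\hat J(x)\ne g_b(x)\}\big| .
\]
With the cubes and cutoff from the proof of Theorem \ref{t:lower}, let $b(z_j+Hu/2)=1/2+cw\,\xi_j\varpi(u)$ for independent fair signs $\xi_j$. The region between the two possible boundaries over the $j$th cube has volume $\asymp1/n$. With probability bounded away from zero it contains no training observation. In that case $\xi_j$ is still fair given the training sample, so any rule misclassifies half of the region on average. Summing over the $M\asymp nw$ regions shows that the average bias is $\gtrsim w=n^{-\gamma/(\gamma+k)}$. This is $O(n^{-1/2})$ only if $\gamma\ge k$. \qed

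\end{document}
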